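\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\mV}{\mathcal V}
\newcommand{\mU}{\mathcal U}
\newcommand{\mG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tV}{\widetilde V}
\allowdisplaybreaks

\title{Infinite-Depth Memory and Anti Mode-Collapse\\ in Self-Attention with Rotary Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Without positional information, self-attention dynamics on the sphere with identity weights sends almost every input to a single point. We prove that standard rotary position encoding (RoPE), which rotates queries and keys but not values, overturns this conclusion with no change of the weights. Consider any even dimension $d\ge6$, nonresonant frequencies and a generic finite vocabulary. At low temperature and for long sequences, one prompt occupying an arbitrarily small fraction of the positions preserves \emph{every} text: each token stays near its embedding at all depths and converges. This is stable under input perturbations of a size independent of the sequence length. Consequently every token distribution is, approximately, the limit of an open set of inputs. On the circle we also determine the fate of uniformly random inputs with no prompt. They collapse with high probability when the inverse temperature is below an explicit threshold $\beta_1\approx1.16$. Above it, apart from a discrete set of temperatures, their distribution remains asymptotically uniform at all depths. All results hold with and without softmax normalization.
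\end{abstract}

\maketitle

\section{Introduction}

A transformer updates a sequence of tokens by repeated self-attention \cite{VSP17}. When the layers share their weights, depth can be treated as time, and the tokens become an interacting particle system on a sphere \cite{GLPR25,Rig25}.

The basic theorem about this system is a theorem of \emph{mode collapse}. With identity weights, at every temperature and in every dimension, almost every input converges to a single point \cite{MTG18,CRMB24,GLPR25,PRY25}. Several clusters may persist for a long time \cite{GKPR24}, but in the end only one unit vector is left of the input.

Imaizumi, Koyama, Isobe and Hayashi \cite{IKIH26} proposed positional encodings and prompts as the missing counterforce. They showed that energies built from rotary or prompt-dependent kernels have noncollapsed maximizers, and that a prescribed law is the marginal of a maximizer once the kernel is designed for it. They left the connection with inference dynamics open. In their model the rotation also acts on the values, so a change of variables removes it. Standard RoPE \cite{SLP21} leaves the values alone. That flow was studied by Ye \cite{Ye26}, who showed that the natural energy is not monotone, proved regional convergence to consensus, and found twisted equilibria, which turned out to be unstable. To our knowledge, it was not known whether standard RoPE with identity weights saves even one open set of inputs from collapse. We therefore ask: \textit{Can standard RoPE prevent mode collapse at infinite depth? If so, which distributions can be reached, and how much of the input can survive?}

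\subsection{Contributions}

\begin{itemize}[leftmargin=1.5em]
\item \textbf{One prompt preserves every text.} For even $d\ge6$ and nonresonant frequencies, a prompt on a small fraction of the positions keeps every text over a given generic vocabulary readable at infinite depth (Theorem~\ref{thm:memory}). The prompt tokens are not frozen. They obey the same equation as all other tokens.
\item \textbf{Universality of limits for a fixed model.} At low temperature, every token sequence and every law on the sphere is approximated by the limits of an open set of inputs (Corollary~\ref{cor:universal}). The attention kernel does not depend on the target.
\item \textbf{A sharp transition for random inputs.} For $d=2$, uniformly random inputs collapse with high probability below an explicit inverse temperature. Above it, outside a discrete set, they lock into a twisted pattern whose token law is uniform (Theorem~\ref{thm:circle}).
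\end{itemize}

These are statements about trajectories for all time. They concern a single shared-weight head without masking or feed-forward layers. Appendix~\ref{app:related} discusses related work.

\subsection{Notation}
Let $d=2k$, identify $\R^d$ with $\mathbb C^k$, and put $\TT=\R/2\pi\Z$. We write $\ip{\cdot}{\cdot}$ and $|\cdot|$ for the real inner product and its norm, $P_x^\perp=I-xx^\top$, and $W_1$ for the $1$-Wasserstein distance. For $\xi\in\TT^k$ let $R_\xi x=(e^{\ii\xi_l}x_l)_{l\le k}$. A point of $\Sph$ is written $x(r,\theta)=(r_le^{\ii\theta_l})_{l\le k}$, with \emph{amplitude} $r\in\mathbb S^{k-1}\cap[0,1]^k$ and \emph{phase} $\theta\in\TT^k$. The standard basis of $\R^k$ is $\mathbf e_1,\dots,\mathbf e_k$, and $[n]=\{1,\dots,n\}$.

\section{Rotary Self-Attention Framework}

\subsection{The model and its dynamics}
Fix frequencies $\omega\in\R^k$ and an inverse temperature $\beta>0$. Token $j$ carries the auxiliary variable $\xi_j=j\omega\in\TT^k$.

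\begin{definition}[Self-attention with standard RoPE]
The tokens $x_1,\dots,x_n\in\Sph$ evolve in depth $\tau\ge0$ by
\begin{equation}\label{eq:flow}
\dot x_i=\frac{F_i}{Z_i},\qquad
F_i=P_{x_i}^\perp\,\frac1n\sum_{j=1}^nK_{ij}x_j,\qquad
K_{ij}=\exp\bigl(\beta(\ip{R_{\xi_i}x_i}{R_{\xi_j}x_j}-1)\bigr).
\end{equation}
Here $Z_i=\frac1n\sum_jK_{ij}$ in the softmax model (SA), and $Z_i=1$ in the unnormalized model (USA). The token law is $\mu_\tau=\frac1n\sum_i\delta_{x_i(\tau)}$.
\end{definition}

We call $\ip{R_{\xi_i}x_i}{R_{\xi_j}x_j}$ the \emph{score}. The factor $e^{-\beta}$ in $K_{ij}$ cancels in SA and rescales time in USA. All statements below apply to both models.

\begin{definition}[Nonresonance]
The vector $\omega$ is \emph{nonresonant} if $\ip m\omega\notin2\pi\Z$ for all $m\in\Z^k\setminus\{0\}$. By Weyl's criterion, $(\xi_j)$ is then equidistributed in $\TT^k$.
\end{definition}

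\subsection{Two models that forget their input}

\begin{example}[No positional encoding]\label{ex:nope}
If $\omega=0$, then for every $n$, every $\beta>0$ and almost every input, all tokens converge to a common point. See \cite{MTG18,CRMB24,GLPR25} for $d\ge3$ and \cite{PRY25} for $d=2$.
\end{example}

\begin{example}[Rotated values]
The rotary model of \cite{IKIH26} replaces the value $x_j$ in \eqref{eq:flow} by $R_{\xi_j-\xi_i}x_j$. As noted there, the vectors $R_{\xi_i}x_i$ then follow the dynamics of Example~\ref{ex:nope}. Thus $x_i\to R_{-\xi_i}q$ for almost every input. The limit law can be spread out, but it depends on the input only through the single vector $q$.
\end{example}

\section{Anti-Collapse via Positional Encoding and a Prompt}

\subsection{Preservation of texts and universality}
A \emph{generic vocabulary} is a finite set $\mV\subset\Sph$ whose elements, called \emph{words}, have pairwise distinct amplitudes with no zero entry. Almost every finite set qualifies.

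\begin{theorem}[One prompt preserves every text]\label{thm:memory}
Let $d\ge6$ be even, $\omega$ nonresonant, $\mV$ a generic vocabulary, and $\eps\in(0,1)$. There are $c_*\in(0,1)$ and $\beta_*<\infty$ such that the following holds for all $\beta\ge\beta_*$ and $n\ge n_*(\beta)$.

There are a set $I\subset[n]$ with $|I|\le\eps n$ and a prompt $(x_i^0)_{i\in I}$ in $\Sph$ with this property. For every text $(x_i^0)_{i\notin I}\in\mV^{[n]\setminus I}$, every solution of \eqref{eq:flow} with $\max_i|x_i(0)-x_i^0|\le c_*/\beta$ satisfies
\[
\sup_{\tau\ge0}\ \max_{i\in[n]}|x_i(\tau)-x_i^0|\le\frac1\beta
\]
and converges exponentially to an equilibrium.
\end{theorem}

For large $\beta$, rounding each output token to the nearest word recovers the text. So at least $(1-\eps)n\log_2|\mV|$ bits survive infinite depth. The constants $c_*$ and $\beta_*$ do not depend on $n$, so the effect does not disappear in the mean-field limit.

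\begin{corollary}[Universality of limits]\label{cor:universal}
Let $d\ge6$ be even, $\omega$ nonresonant and $\eps\in(0,1)$. For all sufficiently large $\beta$ and all $n\ge n_*(\beta)$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $y\in(\Sph)^n$, a nonempty open set of inputs has convergent solutions with $\frac1n\sum_i|x_i(\tau)-y_i|\le\eps$ for all $\tau\in[0,\infty]$.
\item For every probability measure $\nu$ on $\Sph$, a nonempty open set of inputs has convergent solutions with $W_1(\mu_\tau,\nu)\le\eps$ for all $\tau\in[0,\infty]$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:memory} to a generic $\eps/4$-net $\mV$, with prompt fraction $\eps/8$ and $\beta\ge4/\eps$. Rounding $y$ to a text gives (i) with error $3\eps/4$. For large $n$, every $\nu$ is within $\eps/4$ of the empirical law of some $y$, which gives (ii).
\end{proof}

\subsection{Proof outline: attention as an elastic cable}
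Arrange the tokens in finitely many groups, with group $a$ located at $u_a\in\Sph$. RoPE spreads the keys of this group over the torus $\{R_\xi u_a\}$. By choosing the positions of its members, we choose the shape that its keys form. At low temperature, each group is held together by its internal attention, and two groups interact only where their shapes nearly touch.

Group $a$ is always pulled toward the value $u_b$, but the strength of the pull depends on the keys. Without RoPE the pull grows as $u_a$ and $u_b$ approach each other. We design contacts at which it \emph{decreases} instead, as the tension in an elastic cable does.

The prompt is a rigid framework of such cables under tension, and each word is one of its vertices (Appendix~\ref{app:construction}). Text tokens join the group of their word without disturbing any contact. Rigidity controls every motion except a global rotation. The symmetry $K_{ij}=K_{ji}$ makes the total torque vanish, which rules out a slow rotation as well. We then show that the weighted kinetic energy $\frac1n\sum_iZ_i|\dot x_i|^2$ decays exponentially near the framework (Appendix~\ref{app:stability}).

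\section{Random Inputs on the Circle}

For $d=2$ we can follow typical inputs, with no prompt. Let $I_m$ be the modified Bessel function. For $m\ge1$, the ratio $I_m(\beta)/I_{m-1}(\beta)$ increases strictly from $0$ to $1$ in $\beta$, decreases strictly in $m$, and is at most $\beta/(2m)$ \cite{Amo74}. Hence the equations
\[
\frac{I_m(\beta_m)}{I_{m-1}(\beta_m)}=\frac m{m+1},\qquad m\ge1,
\]
define a sequence $0=:\beta_0<\beta_1<\beta_2<\cdots$ tending to infinity. Numerically, $\beta_1\approx1.16$.

\begin{theorem}[Sharp collapse threshold]\label{thm:circle}
Let $d=2$, let $\omega/2\pi$ be irrational, and let $x_1(0),\dots,x_n(0)$ be independent and uniform on $\mathbb S^1\subset\mathbb C$. Fix $\beta$ and let $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Collapse.} If $0<\beta<\beta_1$, then with probability tending to one all tokens converge to a common point.
\item \emph{Anti-collapse.} If $\beta_m<\beta<\beta_{m+1}$ with $m\ge1$, then, in probability,
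\[
\sup_{\tau\ge0}W_1(\mu_\tau,\mathrm{unif})\to0,\qquad
\liminf_{\tau\to\infty}\Bigl|\frac1n\sum_{j=1}^nx_j(\tau)^{m+1}e^{\ii mj\omega}\Bigr|\to1.
\]
\end{enumerate}
\end{theorem}

In case (ii), most tokens end near one of $m+1$ points determined by their position and a common phase, while the marginal law stays uniform. This is a dynamical form of the picture proposed in \cite{IKIH26}: concentration given the position, and no collapse of the marginal.

The proof is in Appendix~\ref{app:circle}. Near the uniform state, the $b$-th twisted mode grows at rate $\lambda_b=(b+1)I_b(\beta)/(2I_0(\beta))$, and the mode $b=0$ is consensus. The fastest mode $m$ follows an explicit orbit to a twisted state. The linearization at that state has eigenvalues $\lambda_{m+p}+\lambda_{m-p}-2\lambda_m$. The fastest mode is therefore automatically stable, up to rotation.

\section{Examples}

\begin{example}[Frequencies used in practice]
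The usual choice is $\omega_l=\Theta^{-(l-1)/k}$. Llama~3 uses $\Theta=500000$ and $k=64$ \cite{Gra24}. Since $\Theta$ is not a square, $X^{64}-\Theta$ is irreducible over $\mathbb Q$. Every nontrivial integer combination of the $\omega_l$ is thus a nonzero algebraic number, and so is not in $2\pi\Z$. Theorem~\ref{thm:memory} applies to these frequencies. It does not apply to $\Theta=10^4$ with $k=64$, which is resonant.
\end{example}

\begin{example}[Both mechanisms are needed]
Without RoPE, Theorem~\ref{thm:memory} fails for every prompt, by Example~\ref{ex:nope}. With RoPE but no prompt, it fails whenever $\mV$ has at least two words and lies in an open hemisphere. Indeed, the chart used in \eqref{eq:chart} below then turns \eqref{eq:flow} into a linear consensus system with weights bounded below, so every text collapses; compare \cite[Lemma~6.4]{GLPR25}.
\end{example}

\section{Conclusion and Future Directions}

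Almost-sure collapse does not survive standard rotary encoding. With identity weights, the flow can retain a number of bits proportional to the sequence length and can stably approximate any token law. On the circle, anti-collapse is typical above an explicit inverse temperature.

Several questions remain. Theorem~\ref{thm:memory} does not cover $d=4$ or resonant frequencies. Its prompt is interleaved with the text rather than placed as a prefix, and we have not estimated $\beta_*$. Theorem~\ref{thm:circle} omits the values $\beta=\beta_m$. We do not know what happens to uniformly random inputs without a prompt when $d\ge4$.

\appendix

\section{Related Work}\label{app:related}

\subsection{Collapse and its exceptions}
Besides the results in Example~\ref{ex:nope}, quantitative mean-field collapse at small $\beta$ is proved in \cite{CLPR25}. The multi-cluster states of \cite{GKPR24} last for an exponentially long but finite time. For causal attention without positional encoding, Yi \cite{Yi26} constructs stable configurations of two and three clusters using a non-scalar value matrix. There, too, stability comes from the response of the attention weights to the state.

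\subsection{Positional encodings}
The closest works are \cite{IKIH26}, which motivated our questions, and \cite{Ye26}, which studies the SA version of \eqref{eq:flow}. The unstable twisted states of \cite{Ye26} make all scores equal and differ from those in Theorem~\ref{thm:circle}. The effect of RoPE on token norms in a Euclidean model is studied in \cite{Pha25}.

\subsection{Techniques}
Infinitesimal rigidity combined with a positive self-stress is the classical rigidity criterion for tensegrity frameworks \cite{RW81}. Selection of the fastest Fourier mode from random tokens was analyzed for position-free attention in \cite{BPA25}, where it leads to metastable clusters. Stable twisted states are familiar from oscillator rings \cite{WSG06}. The explicit orbit in Appendix~\ref{app:circle} is the M\"obius solution of the Kuramoto model \cite{OA08,MMS09}.

\section{Construction of the prompt}\label{app:construction}

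Adding words if necessary, we assume that two words have different phases. Fix $r_*>0$ such that
\[
\mathcal D=\{r\in\mathbb S^{k-1}:r_l\ge r_*\text{ for all }l\}
\]
contains the amplitudes of all words. This set is geodesically convex, hence connected. Let $\delta>0$ be small and put $s_*=1-\delta^2/2$.

\subsection{A rigid framework of cables}
A \emph{framework} is a finite graph whose vertices $a$ carry points $u_a=x(r_a,\theta_a)$ with $r_a\in\mathcal D$. The points need not be distinct. A \emph{tangent field} is a family $v=(v_a)$ with $v_a\perp u_a$, and its \emph{strains} are
\[
e_{ab}(v)=\ip{v_a}{u_b}+\ip{u_a}{v_b}.
\]
A token at $u_a$ with auxiliary variable $\xi$ has \emph{key phase} $\xi+\theta_a$. Suppose the key phase of a token at $u_b$ exceeds that of a token at $u_a$ by $\gamma$. Their score and its first variation along $v$ are
\[
s_{ab}(\gamma)=\sum_lr_{a,l}r_{b,l}\cos\gamma_l,\qquad
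S_{ab}(\gamma;v)=\ip{v_a}{R_\Delta u_b}+\ip{u_a}{R_\Delta v_b},\quad \Delta=\gamma-\theta_b+\theta_a.
\]

\begin{lemma}[Framework]\label{lem:framework}
There is $N_0=N_0(k)$ such that for all small $\delta$ there is a framework with the following properties.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item Each word equals $u_a$ for a designated \emph{word vertex} $a$. Each edge has $|r_a-r_b|<\delta$. Each closed ball of radius $2\delta$ contains $r_a$ for at most $N_0$ vertices $a$.
\item The $u_a$ span $\R^d$. If $e_{ab}(v)=0$ on all edges, then $v_a=Au_a$ for a single skew-symmetric matrix $A$.
\item There are numbers $\sigma_{ab}=\sigma_{ba}$, positive on edges and zero otherwise, with $\sum_b\sigma_{ab}P_{u_a}^\perp u_b=0$ for all $a$.
\item Each edge has a number $c_{ab}=c_{ba}>0$ and a probability $\pi_{ab}$ on $\TT^k$, with $\pi_{ba}(\gamma)=\pi_{ab}(-\gamma)$, such that $s_{ab}=s_*$ on its support and
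\[
\sum_\gamma\pi_{ab}(\gamma)S_{ab}(\gamma;v)=-c_{ab}\,e_{ab}(v)\quad\text{for all tangent fields }v.
\]
The support consists of points $\pm\alpha\mathbf e_l$ with $0<\alpha=O(\delta)$, at most one on each half-axis.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(1) The graph.} Take a maximal $\delta/3$-separated subset of $\mathcal D$ containing the amplitudes of the words, and call its points \emph{levels}. Two distinct levels are \emph{adjacent} if their distance is less than $\delta$. The adjacency graph is connected, because the $\delta/3$-balls around the levels cover $\mathcal D$. For equal or adjacent levels $r,r'$ we have $0<\ip r{r'}-s_*\le\delta^2/2$. We may therefore define $\alpha_l=\alpha_l(r,r')>0$, of size $O(\delta)$, by
\begin{equation}\label{eq:alpha}
\ip r{r'}-r_lr_l'(1-\cos\alpha_l)=s_*.
\end{equation}

Let $\Lambda=\{0,\frac\pi2,\pi,\frac{3\pi}2\}^k$. For each word $x(r,\theta)$, create vertices at $x(r,\theta+\lambda)$ for $\lambda\in\Lambda$. The one with $\lambda=0$ is the word vertex. For each adjacent pair $r,r'$, taken in one order, each $\gamma=\pm\alpha_l\mathbf e_l$ and each $\lambda\in\Lambda$, create two new vertices at
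\[
u_a=x(r,\lambda),\qquad u_b=-x(r',\lambda+\gamma),
\]
and join them by an edge, called a \emph{bridge}. Finally, join any two vertices with the same amplitude by a \emph{level edge}.

Property (F1) follows by volume packing. The vertices of each level form a nonempty union of $\Lambda$-orbits, so their points span $\R^d$ and sum to zero.

\textbf{(2) Rigidity.} Suppose that all strains on level $r$ vanish. Choose a basis among its points, and define $A_r$ on this basis by $A_ru_a=v_a$. Tangency and the vanishing strains show that $A_r$ is skew. For any other vertex $b$ of the level, they show that $v_b-A_ru_b$ is orthogonal to the basis. So $v=A_ru$ on the level.

If this holds on every level, a bridge between $r$ and $r'$ has strain
\begin{equation}\label{eq:bridge}
-\ip{A\,x(r,\lambda)}{x(r',\lambda\pm\alpha_l\mathbf e_l)},\qquad A=A_r-A_{r'}.
\end{equation}
Suppose these vanish too, and write $A$ in $2\times2$ blocks. Subtracting the two signs gives
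\[
\sum_jr_j\ip{A_{lj}e^{\ii\lambda_j}}{\ii e^{\ii\lambda_l}}=0\qquad\text{for all }l\text{ and }\lambda\in\Lambda.
\]
Replacing $\lambda_j$ by $\lambda_j+\pi$ and subtracting shows that $A_{lj}=0$ for $j\ne l$. The skew block $A_{ll}$ is a real multiple of $\ii$, so it vanishes too. Connectedness of the levels gives (F2).

\textbf{(3) Positive stress.} The sum of \eqref{eq:bridge} over $\lambda$ and both signs is zero for every skew $A$. Indeed, the off-diagonal blocks cancel in the sum over $\lambda$, and the diagonal blocks cancel in the sum over signs. Thus the functional $\sum_{\rm bridges}e_{ab}$ vanishes on the common kernel of the level strains, and is a linear combination of them. This gives a relation $\sum_{\rm edges}\sigma_{ab}e_{ab}=0$ with $\sigma_{ab}=1$ on bridges.

The sum of the strains within one level is $\ip{\sum_av_a}{\sum_bu_b}=0$. We can therefore add a large constant to $\sigma$ on all level edges and keep the relation. This proves (F3).

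\textbf{(4) The cable identity.} For a bridge, let $\pi_{ab}$ be the point mass at its $\gamma$. Then $s_{ab}(\gamma)=s_*$ by \eqref{eq:alpha}, and $R_\Delta=-I$. So (F4) holds with $c_{ab}=1$.

For a level edge at $r$, put $\chi=\theta_b-\theta_a$ and $\alpha_l=\alpha_l(r,r)$. For small $c>0$ let $c'=s_*+c\sum_lr_l^2\cos\chi_l$. Give $\pm\alpha_l\mathbf e_l$ the masses $p_l^\pm$ determined by
\[
p_l^++p_l^-=\frac{r_l^2(1-c'+c\cos\chi_l)}{1-s_*},\qquad
p_l^+-p_l^-=-\frac{c\sin\chi_l}{\sin\alpha_l}.
\]
These masses sum to one. They tend to $r_l^2/2$ as $c\to0$, so they are positive for small $c$. By \eqref{eq:alpha}, the mean of $e^{\ii\gamma_l}$ is $c'-ce^{\ii\chi_l}$. Hence the mean of $R_\Delta$ is $c'R_{-\chi}-cI$. Since $R_{-\chi}u_b=u_a$, the first term contributes $c'(\ip{v_a}{u_a}+\ip{u_b}{v_b})=0$. So (F4) holds with $c_{ab}=c$.
\end{proof}

\subsection{Placing the keys}
Fix an open ball $O\subset\TT^k$ of Haar measure at most $\eps/(4|\mV|)$. Take it small enough that its diameter is less than the distance between the phases of some two words. The next lemma is the only place where $k\ge3$ is needed.

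\begin{lemma}[Layout]\label{lem:layout}
For small $\delta$ there are compact sets $T_a\subset\TT^k$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $T_a$ consists of a \emph{hub} and finitely many disjoint polygonal arcs attached to it. The hub is $\TT^k\setminus O$ for a word vertex, and a closed ball otherwise.
\item For each edge $ab$ and each $\gamma\in\operatorname{supp}\pi_{ab}$ there is a \emph{contact}: a pair $(\varphi,\varphi+\gamma)\in T_a\times T_b$ of free ends of arcs. Each free end of $T_a$ belongs to exactly one contact of $a$.
\item If $a\ne b$ and $(\varphi,\varphi')\in T_a\times T_b$ is not a contact of $a$ and $b$, then $s_{ab}(\varphi'-\varphi)<s_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first fix a template that does not depend on $\delta$. Let $H_0=\TT^k\setminus O$, and let $H_1,\dots,H_{N_0}$ be disjoint closed balls in $O$. For each $p<p'$ and each of the $2k$ directions $\pm\mathbf e_l$, choose a simple polygonal arc from $H_p$ to $H_{p'}$. It should contain a short straight piece in that direction, whose midpoint $o$ we mark. Since $k\ge3$, general position lets us take these arcs pairwise disjoint and meeting the hubs only at their endpoints. The \emph{star} of a hub is the hub together with its arcs up to the marked points. Two different stars meet only at the marked points of the arcs joining their hubs.

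Assign $H_0$ to the word vertices, whose amplitudes are more than $2\delta$ apart. By (F1), we can greedily assign $H_1,\dots,H_{N_0}$ to the other vertices so that any two vertices with $|r_a-r_b|\le2\delta$ have different hubs. Orient each edge $ab$ so that $a$ has the hub of smaller index. For $\gamma\in\operatorname{supp}\pi_{ab}$, take the arc between their hubs with the direction of $\gamma$, and delete the open segment from $o$ to $o+\gamma$. Put the first remaining part in $T_a$ and the second in $T_b$. The neighbors of a vertex have distinct hubs, so no vertex uses an arc twice. This gives (i) and (ii).

For (iii), suppose $s_{ab}(\varphi'-\varphi)\ge s_*$. Then $|r_a-r_b|\le\delta$, so the hubs differ. Also $r_*^2\sum_l(1-\cos(\varphi'_l-\varphi_l))\le\delta^2/2$, so $|\varphi'-\varphi|=O(\delta)$. By compactness of the stars, for small $\delta$ both points lie on the straight piece of a single arc joining the two hubs.

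The vertex $a$ uses this arc for an edge $ab'$, where $b'$ has the same hub as $b$ and $|r_{b'}-r_b|\le2\delta$. Hence $b'=b$. Therefore $\varphi'-\varphi=t\gamma$ with $t\ge1$, for the $\gamma$ of this arc. The score decreases strictly in $t$, so $t=1$ and the pair is the contact.
\end{proof}

\subsection{Choosing the tokens}
Fix $\delta$, the framework and the layout, and let $N$ be the number of vertices. Put
\[
\varkappa=\beta^{-3k},\qquad w=\varkappa^2e^{-\beta\delta^2/2},\qquad B=e^{\beta\delta^2/200},\qquad
z=\begin{cases}\beta^{-k/2}&\text{for SA},\\1&\text{for USA}.\end{cases}
\]
Thus $w\le B^{-100}$, and $B$ grows faster than any power of $\beta$.

Let $h>0$. Replace each arc of $T_a$ by finitely many \emph{beads} on it, at spacing at most $h$ and including both ends. Let $T_a'$ be the union of the hub and the beads. Any two points of $T_a'$ are joined within $T_a'$ by exactly $L$ steps of length at most $h$, allowing repetitions. Here $L\le C_1/h$, with $C_1$ independent of $h$. Fix $h$ so that $5C_1h<\delta^2/400$. Contacts are isolated points of the compact set $T_a'\times T_b'$. So for some $c_1>0$, all other pairs in this set have score at most $s_*-c_1$.

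Let $\rho_a$ be the sum of $\eps/(4N)$ times Haar measure on the hub of $a$ and, for each bead, a mass $\varkappa$ spread uniformly on the ball of radius $\beta^{-2}$ around it. There is one exception: in the contact belonging to $(ab,\gamma)$, one of the two beads receives the mass $\sigma_{ab}\pi_{ab}(\gamma)\varkappa$ instead. The beads have density $O(\beta^{-k})$. For large $\beta$, each $\rho_a$ therefore has a Riemann integrable density bounded by $\eps/(3N)$.

There are disjoint sets $J_a\subset\mathbb N$ such that $\xi_i+\theta_a\in\operatorname{supp}\rho_a$ for $i\in J_a$ and
\begin{equation}\label{eq:equi}
\frac1n\sum_{i\in J_a\cap[n]}\delta_{\xi_i+\theta_a}\longrightarrow\rho_a\quad\text{weakly}.
\end{equation}
To obtain them, independently put each $i$ in at most one set, choosing $J_a$ with probability equal to the density of $\rho_a$ at $\xi_i+\theta_a$. Equidistribution and the strong law of large numbers give \eqref{eq:equi} almost surely.

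We now partition $[n]$ into groups $\Omega_a$, and set $x_i^0=u_a$ for $i\in\Omega_a$.
\begin{enumerate}
\item Each $i\in J_a$ goes to $\Omega_a$.
\item If $i\notin\bigcup_aJ_a$ and $\xi_i+\theta_a\in O$ for some word vertex $a$, then $i$ goes to a word vertex $b$ with $\xi_i+\theta_b\notin O$. One exists by the choice of $O$.
\item Every other $i$ is a text position. It goes to the word vertex of the word written there.
\end{enumerate}
The indices in (1) and (2) form the prompt set $I$. The prompt does not depend on the text, and $|I|\le\eps n$ for large $n$. Every token in (2) or (3) has its key phase in the hub of its group.

From now on, $\int$ denotes $\frac1n\sum$ over token indices, and $\|f\|^2=\int|f_i|^2$. Constants $c,C>0$ do not depend on $\beta$, $n$ or the text. Terms $o(1)$ tend to zero as $\beta\to\infty$, uniformly in the text and in $n\ge n_*(\beta)$. A superscript $0$ means evaluation at $x^0$. For $i\in\Omega_a$ and $j\in\Omega_b$, let $S^0_{ij}(v)=S_{ab}(\xi_j+\theta_b-\xi_i-\theta_a;v)$.

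\begin{lemma}[Attention at the reference state]\label{lem:weights}
For large $\beta$ and a suitable $n_*(\beta)$, the following hold.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item If $i$ and $j$ lie in different groups, then $K^0_{ij}\le Bw$.
\item For $a\ne b$ and every tangent field $v$, with $c_{ab}=0$ on non-edges,
\[
\iint_{\Omega_a\times\Omega_b}K^0_{ij}=w(\sigma_{ab}+o(1)),\qquad
\iint_{\Omega_a\times\Omega_b}K^0_{ij}S^0_{ij}(v)=-w\bigl(\sigma_{ab}c_{ab}e_{ab}(v)+o(1)|v|\bigr).
\]
\item The $L$-fold iterate of the kernel $K^0$ on $\Omega_a$, with respect to $\int_{\Omega_a}$, is at least $1/B$ everywhere.
\item $|\Omega_a|\ge cn$, $\ Z_i^0\le Cz$ for all $i$, and $\int_{\Omega_a}Z_i^0\ge cz$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two tokens in the two beads of a contact have $K^0_{ij}=e^{-\beta\delta^2/2}(1+O(1/\beta))$ and $S^0_{ij}(v)=S_{ab}(\gamma;v)+O(\beta^{-2}|v|)$. By \eqref{eq:equi}, the proportion of such pairs tends to $\sigma_{ab}\pi_{ab}(\gamma)\varkappa^2$, whatever the text. Every other pair from different groups has $K^0_{ij}\le e^{-\beta\delta^2/2-c_1\beta/2}=o(w)$. Together with (F4), this gives (P1) and (P2).

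For (P3), follow a chain of $L$ steps in $T_a'$. The $h$-ball around each of its points contains the key phases of at least $c\varkappa n$ tokens of $J_a$. Tokens in consecutive balls have $K^0_{ij}\ge e^{-5\beta h^2}$. So the iterate is at least $(c\varkappa)^Le^{-5C_1\beta h}\ge1/B$.

The first claim of (P4) follows from the density of $\rho_a$ on the hub. The other two are trivial for USA. For SA, tokens of one group satisfy
\[
e^{-C\beta|\xi_i-\xi_j|^2}\le K^0_{ij}\le e^{-c\beta|\xi_i-\xi_j|^2},
\]
with distances taken in $\TT^k$. Summing the upper bound over all $j\in[n]$, and using equidistribution and (P1), gives $Z_i^0\le C\beta^{-k/2}$. Summing the lower bound over pairs of tokens of $J_a$ in the hub gives the last claim.
\end{proof}

Since $K^0\le1$, property (P3) has two consequences:
\begin{equation}\label{eq:poincare}
\int_{j\in\Omega_a}K^0_{ij}\ge\frac1B\quad(i\in\Omega_a),\qquad
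\int_{\Omega_a}|f-\bar f_a|^2\le CB\iint_{\Omega_a^2}K^0_{ij}|f_i-f_j|^2,
\end{equation}
where $\bar f_a$ is the mean of $f$ on $\Omega_a$. For the second, insert $B$ times the iterated kernel into $\iint_{\Omega_a^2}|f_i-f_j|^2$ and apply Cauchy--Schwarz along the $L$ steps.

\section{Proof of Theorem~\ref{thm:memory}}\label{app:stability}

We will fix a small $t\in(0,1)$, then $c_*\ll t$, then $\beta_*$. The constants $c,C$ do not depend on $t$ or $c_*$. Let
\[
D(\tau)=\beta\max_i|x_i(\tau)-x_i^0|,
\]
assume $D(0)\le c_*$, and let $T\le\infty$ be the first time at which $D=t$. On $[0,T)$ we have $e^{-2D}\le K_{ij}/K^0_{ij}\le e^{2D}$. Hence $c/B\le Z_i\le1$, and (P4) holds for $Z$.

\medskip
\textbf{Step 1: Each group contracts.}
For $i\in\Omega_a$ put $p_i=x_i/\ip{x_i}{u_a}$. Differentiating and using (P1) gives
\begin{equation}\label{eq:chart}
\dot p_i=\int_{j\in\Omega_a}M_{ij}(p_j-p_i)+O(B^2w),\qquad
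M_{ij}=\frac{K_{ij}\ip{x_j}{u_a}}{Z_i\ip{x_i}{u_a}}.
\end{equation}
Here $M_{ij}\ge K^0_{ij}/2$ and $\int_{j\in\Omega_a}M_{ij}\le2$. The propagator of the homogeneous linear system is a stochastic matrix. Add $2I$ to its generator, which makes all entries nonnegative, and keep only the $L$-th term of the Dyson series. By (P3), the propagator over unit time has all entries at least $c/(Bn)$. It therefore contracts diameters by a factor $1-c/B$. Duhamel's formula yields
\[
\operatorname{diam}\{p_i(\tau):i\in\Omega_a\}\le Ce^{-c\tau/B}+CB^3w,\qquad
\max_{i\in\Omega_a}|p_i(\tau)-u_a|\le\frac{2c_*}\beta+CB^2w\tau.
\]
Consequently $D\le3c_*$ on $[0,B^{10}]$, and $T>B^{10}$. Write $V_i=\dot x_i$. For a suitable $\eta=CB^3w$, on $[B^2,T)$ we have
\begin{equation}\label{eq:eta}
|x_i-x_j|\le\eta\quad\text{within each group},\qquad |V_i|\le\eta\quad\text{for all }i.
\end{equation}
Steps 2--4 take place on this interval.

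\medskip
\textbf{Step 2: The forces nearly balance.}
Let $\bar V_a$ be the mean of $V$ on $\Omega_a$. Put $\tV_i=V_i-\bar V_a$ for $i\in\Omega_a$, and $v_a=P_{u_a}^\perp\bar V_a$. Since $V_i\perp x_i$, we have $|\bar V_a-v_a|\le C\|V\|/\beta$. Therefore
\[
|v|\le C\|V\|,\qquad \|V\|\le C(|v|+\|\tV\|).
\]

By the symmetry of $K$, pairs inside $\Omega_a$ contribute $\iint_{\Omega_a^2}K_{ij}(1-\ip{x_i}{x_j})x_i=O(\eta^2)=o(w)$ to $\int_{\Omega_a}F_i$. By (P2) and (F3), the other pairs contribute at most $(CD+o(1))w$ in norm. On the other hand,
\[
\int_{\Omega_a}F_i=z_a\bar V_a+O(z\|\tV\|),\qquad z_a:=\int_{\Omega_a}Z_i\in[cz,Cz].
\]
It follows that
\begin{equation}\label{eq:balance}
z\|V\|\le(CD+o(1))w+C\|\tV\|.
\end{equation}

\medskip
\textbf{Step 3: The strains control the velocity.}
Put $\mathsf E=\sum_{\rm edges}e_{ab}(v)^2$. By (F2), there is a skew matrix $A$ with $\sum_a|v_a-Au_a|^2\le C\mathsf E$. The symmetry of $K$ gives the exact identity
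\[
\int Z_i\ip{V_i}{Ax_i}=\iint K_{ij}\ip{x_j}{Ax_i}=0.
\]
Replacing $V_i$ by $Au_a$ and $x_i$ by $u_a$ on the left, we obtain
\[
\sum_az_a|Au_a|^2\le Cz|A|\bigl(\sqrt{\mathsf E}+\|\tV\|+\|V\|/\beta\bigr).
\]
The left side is at least $cz|A|^2$, because the $u_a$ span $\R^d$. This bounds $|A|$, and hence $|v|$. Absorbing the term $\|V\|/\beta$ gives
\begin{equation}\label{eq:korn}
\|V\|^2\le C\mathsf E+C\|\tV\|^2.
\end{equation}

\medskip
\textbf{Step 4: The kinetic energy decays.}
Let $Q=\int Z_i|V_i|^2=\int|F_i|^2/Z_i$. Denote by $S_{ij}$ the time derivative of the score and by $E_{ij}$ that of $\ip{x_i}{x_j}$. Then
\[
|S_{ij}|\le|V_i|+|V_j|,\qquad E_{ij}=\ip{V_i}{x_j}+\ip{x_i}{V_j}=-\ip{V_i-V_j}{x_i-x_j}.
\]
We have $\dot Q=2\int\ip{V_i}{\dot F_i}-\int\dot Z_i|V_i|^2$, and
\[
\ip{V_i}{\dot F_i}=\int_jK_{ij}\bigl(\ip{V_i}{V_j}-\ip{x_i}{x_j}|V_i|^2+\beta S_{ij}\ip{V_i}{x_j}\bigr).
\]
Symmetrizing in $i$ and $j$ gives
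\begin{equation}\label{eq:Qdot}
\dot Q=\iint K_{ij}\Bigl[-|V_i-V_j|^2+(1-\ip{x_i}{x_j})(|V_i|^2+|V_j|^2)+\beta S_{ij}E_{ij}\Bigr]-\int\dot Z_i|V_i|^2.
\end{equation}

\emph{Pairs in one group.} By \eqref{eq:eta} and Young's inequality, the bracket is at most $-\frac12|V_i-V_j|^2+C\beta^2\eta^2(|V_i|^2+|V_j|^2)$. Since $\beta^2\eta^2=o(w)$, \eqref{eq:poincare} bounds the contribution of these pairs by
\[
-\frac cB\|\tV\|^2+w\|V\|^2.
\]

\emph{Pairs in different groups.} The bracket is a quadratic form in $(V_i,V_j)$ with coefficients $O(\beta)$. By (P1), replacing $V$ by its group means costs at most $C\beta Bw\|\tV\|\|V\|$. After this replacement, the bracket on $\Omega_a\times\Omega_b$ equals $\beta S^0_{ij}(v)e_{ab}(v)+O(\|V\|^2)$. The total weight of these pairs is $O(w)$, so replacing $K$ by $K^0$ costs at most $Ct\beta w\|V\|^2$. By (P2), their contribution is at most
\[
-c\beta w\,\mathsf E+(Ct+o(1))\beta w\|V\|^2+C\beta Bw\|\tV\|\|V\|.
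\]

\emph{The normalization.} The last term of \eqref{eq:Qdot} vanishes for USA. For SA we have $|\dot Z_i|\le\beta\int_jK_{ij}(|V_i|+|V_j|)$. Young's inequality and the symmetry of $K$, followed by \eqref{eq:eta} and \eqref{eq:balance}, give
\begin{align*}
\int|\dot Z_i||V_i|^2\le2\beta\int Z_i|V_i|^3
&\le C\beta z\bigl(\|V\|^3+\eta\|\tV\|^2\bigr)\\
&\le(Ct+o(1))\beta w\|V\|^2+C\beta\eta\|\tV\|\|V\|.
\end{align*}

The mixed terms add up to at most $w\|V\|^2+C\beta^2B^6w\|\tV\|^2$, and $\beta^2B^6w=o(1/B)$. Now apply \eqref{eq:korn} and fix $t$ small enough. For large $\beta$ we obtain
\begin{equation}\label{eq:decay}
\dot Q\le-\frac cB\|\tV\|^2-c\beta w\|V\|^2\qquad\text{on }[B^2,T).
\end{equation}

\medskip
\textbf{Step 5: The trajectory is short.}
Since $Q(B^2)\le\eta^2$, integrating \eqref{eq:decay} gives $\int_{B^2}^{B^{10}}\|\tV\|^2\,\dd\tau\le CB^7w^2$. So $\|\tV(\tau_1)\|\le Cw/B$ at some time $\tau_1\in[B^2,B^{10}]$. At that time $D\le3c_*$. Since $Q\le Cz\|V\|^2$, \eqref{eq:balance} gives $\sqrt{zQ(\tau_1)}\le Cc_*w$ for large $\beta$.

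The same bound on $Q$ and \eqref{eq:decay} imply $-\frac{\dd}{\dd\tau}\sqrt Q\ge c\beta w\|V\|/\sqrt z$ as long as $Q>0$. Therefore
\[
\int_{\tau_1}^T\|V\|\,\dd\tau\le\frac{C\sqrt{zQ(\tau_1)}}{\beta w}\le\frac{Cc_*}\beta.
\]
The mean of each group moves at speed at most $C\|V\|$, and each token is within $\eta$ of the mean of its group. Hence $D\le Cc_*$ on $[0,T)$. Choosing $c_*$ with $Cc_*<t$ forces $T=\infty$, which proves the bound in the theorem.

Finally, \eqref{eq:decay} gives $\dot Q\le-c\beta wQ/z$ for $\tau\ge B^2$. All velocities therefore decay exponentially, and the solution converges exponentially to an equilibrium. \qed

\section{Proof of Theorem~\ref{thm:circle}}\label{app:circle}

The notation of this appendix is independent of the previous two, and constants may depend on $\beta$. Write $x_j=e^{\ii\theta_j}$ and $\varphi_j=\theta_j+j\omega$, and put
\[
G(t)=\frac{e^{\beta\cos t}}{I_0(\beta)}=\sum_{b\in\Z}g_be^{\ii bt},\qquad
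g_b=\frac{I_{|b|}(\beta)}{I_0(\beta)},\qquad \lambda_b=\frac{b+1}2\,g_b.
\]
After a constant time change for USA, \eqref{eq:flow} becomes
\begin{equation}\label{eq:circle}
\dot\theta_i=\frac1{nZ_i}\sum_jG(\varphi_j-\varphi_i)\sin(\theta_j-\theta_i),
\end{equation}
where now $Z_i=\frac1n\sum_jG(\varphi_j-\varphi_i)$ or $Z_i=1$.

Let $\beta_m<\beta<\beta_{m+1}$ with $m\ge0$. We have $\lambda_b\le0$ for $b<0$. For $b\ge1$, the sign of $\lambda_b-\lambda_{b-1}$ is that of $\beta-\beta_b$. So $\lambda:=\lambda_m$ is the strict maximum of the $\lambda_b$. Fix $\lambda'>0$ with $\max_{b\ne m}\lambda_b<\lambda'<\lambda$.

\medskip
\textbf{Step 1: The displacement equation.}
Let $\nu_n$ be the empirical law of the points $\zeta_j=(\varphi_j(0),\theta_j(0))\in\TT^2$. Then $\theta_j(\tau)=\theta_j(0)+u(\tau,\zeta_j)$, where $u$ solves $\dot u=\mU_{\nu_n}(u)$, $u(0)=0$, in $C^1(\TT^2)$. Writing $u'=u(\varphi',\theta')$, the vector field is
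\begin{equation}\label{eq:U}
\mU_\nu(u)(\varphi,\theta)=\frac1Z\sum_bg_b\operatorname{Im}\Bigl(e^{-\ii(b\varphi+\theta+(b+1)u)}\int e^{\ii(b\varphi'+\theta'+(b+1)u')}\,\dd\nu(\varphi',\theta')\Bigr),
\end{equation}
with $Z=\int G(\varphi'+u'-\varphi-u)\,\dd\nu$ or $Z=1$.

The denominator is bounded below. On bounded subsets of $C^1$, the second derivative of $\mU_\nu$ is bounded uniformly in $\nu$. On such sets $\mU_\nu$ and $D\mU_\nu$ are also Lipschitz in $\nu$ for $W_1$, because all integrands involved are Lipschitz in $(\varphi',\theta')$.

Let $\mU$ be the field for Haar measure. From \eqref{eq:U},
\[
\mU(0)=0,\qquad \mathsf L:=D\mU(0)=\sum_b\lambda_b\Pi_b,
\]
where $\Pi_b$ is the Fourier projection onto the span of $\cos(b\varphi+\theta)$ and $\sin(b\varphi+\theta)$. Put $\Pi=\Pi_m$. We have $e^{\tau\mathsf L}=I+\sum_b(e^{\lambda_b\tau}-1)\Pi_b$, and the $\lambda_b$ decay rapidly. So $e^{\tau\mathsf L}(I-\Pi)$ has norm at most $Ce^{\lambda'\tau}$. We use the equivalent norm
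\[
\|u\|=\|\Pi u\|_\infty+\sup_{\tau\ge0}e^{-\lambda'\tau}\|e^{\tau\mathsf L}(I-\Pi)u\|_{C^1}.
\]

Each nontrivial Fourier coefficient of $\nu_n$ is either a mean of $n$ independent uniform points of the unit circle, or a geometric sum $\frac1n\sum_je^{\ii bj\omega}=O_b(1/n)$ with $b\ne0$. Hence $\nu_n$ tends to Haar measure in probability. Let $f_n=\mU_{\nu_n}(0)$. By \eqref{eq:U}, $\sqrt n\|f_n\|$ is tight. Since $Z\to1$ in $C^1$ at $u=0$, the central limit theorem shows that $\sqrt n\,\Pi f_n$ tends to a nondegenerate Gaussian vector. Thus, for small $c_0>0$, outside an event of arbitrarily small limiting probability,
\begin{equation}\label{eq:seed}
\|\Pi f_n\|\ge c_0\|f_n\|>0.
\end{equation}

It therefore suffices to prove the conclusions along any deterministic sequence of inputs that satisfies \eqref{eq:seed} and for which $\nu_n$ tends to Haar measure. We may pass to subsequences. We may also assume that the inputs avoid the null set described in Step 5.

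\medskip
\textbf{Step 2: The fastest mode wins.}
Fix a small $\eta>0$, and put $X=\|\Pi u\|$ and $Y=\|(I-\Pi)u\|$. For fixed $\tau_0$,
\[
u(\tau_0)=\int_0^{\tau_0}e^{\tau\mathsf L}f_n\,\dd\tau+o(\|f_n\|),
\]
and $\|u\|=o(1)$ on $[0,\tau_0]$. By \eqref{eq:seed}, we can choose $\tau_0$ so that, for large $n$, both $\|f_n\|\le\eta X$ and $Y<\sqrt\eta X$ hold at time $\tau_0$.

As long as these two bounds and $X\le\eta$ hold, we have $\|\dot u-\mathsf Lu\|\le C\eta X$ for large $n$. In the sense of Dini derivatives,
\[
\dot X\ge(\lambda-C\eta)X,\qquad \dot Y\le\lambda'Y+C\eta X.
\]
For small $\eta$ these inequalities preserve both bounds. So $X$ reaches $\eta$ at some time $\tau_n$. We have $Y(\tau_n)\le\eta^{3/2}$, and $\|u\|\le2\eta$ on $[0,\tau_n]$. Along a subsequence,
\[
\Pi u(\tau_n)\to-\eta\sin\psi,\qquad \psi:=m\varphi+\theta-\vartheta,
\]
for some constant $\vartheta$.

\medskip
\textbf{Step 3: An explicit orbit.}
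For $0<\rho<1$ define
\[
u^\rho=-\frac2{m+1}\arg(1+\rho e^{\ii\psi}),\qquad \Psi=\psi+(m+1)u^\rho.
\]
Then $e^{\ii\Psi}=(e^{\ii\psi}+\rho)/(1+\rho e^{\ii\psi})$, which has Haar mean $\rho$. Under Haar measure, $\varphi$ and $\psi$ are independent and uniform. So at $u^\rho$ we have $Z=1$, and only the term $b=m$ survives in \eqref{eq:U}. Direct computation gives
\[
\mU(u^\rho)=-g_m\rho\sin\Psi,\qquad \partial_\rho u^\rho=-\frac{2\sin\Psi}{(m+1)(1-\rho^2)}.
\]
Hence $u^{\rho(\tau)}$ solves $\dot u=\mU(u)$ when $\dot\rho=\lambda\rho(1-\rho^2)$.

Take $\rho(0)=(m+1)\eta/2$. Fix $\rho_1<1$ and let $\tau_*$ be the time at which $\rho=\rho_1$. With constants depending on $\rho_1$ but not on $\eta$,
\[
e^{\lambda\tau_*}\le C/\eta,\qquad \int_0^{\tau_*}\|u^{\rho(\tau)}\|\,\dd\tau\le C.
\]
The distance $\Delta(\tau)=\|u(\tau_n+\tau)-u^{\rho(\tau)}\|$ satisfies $\Delta(0)\le C\eta^{3/2}$ for large $n$. While $\Delta\le\eta^{1/4}$, it also satisfies
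\[
\dot\Delta\le\bigl(\lambda+C\|u^\rho\|+C\eta^{1/4}\bigr)\Delta+o(1).
\]
Since $\eta^{1/4}\tau_*\to0$ as $\eta\to0$, Gr\"onwall's inequality gives $\Delta\le C\sqrt\eta$ on $[0,\tau_*]$, for small $\eta$ and large $n$.

Let $\psi_j\in(-\pi,\pi]$ represent $\psi(\zeta_j)$, and set
\[
s_j=\varphi_j(0)-\frac{\psi_j}{m+1},\qquad U_j(\tau)=u(\tau,\zeta_j)+\frac{\psi_j}{m+1}.
\]
The empirical law of the labels $s_j$ tends to the uniform law. Modulo $2\pi$,
\begin{equation}\label{eq:labels}
\varphi_j(\tau)=s_j+U_j(\tau),\qquad \theta_j(\tau)=\vartheta-ms_j+U_j(\tau).
\end{equation}
As $\rho\to1$, we have $(m+1)u^\rho\to-\psi$ locally uniformly for $|\psi|<\pi$. Given a small $\eps>0$, choose $\rho_1$ close to $1$, then $\eta$ small, then $n$ large. At time $\tau_n+\tau_*$ we then have $|U_j|\le\eps$ on a set $\mG$ of at least $(1-\eps)n$ indices.

If $m\ge1$, then $\theta$ and $\psi$ are independent under Haar measure, so $\theta+u^\rho$ is uniform. The same choices can therefore be made to ensure
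\begin{equation}\label{eq:early}
W_1(\mu_\tau,\mathrm{unif})\le\eps\qquad\text{for }0\le\tau\le\tau_n+\tau_*,\quad\text{if }m\ge1.
\end{equation}

\medskip
\textbf{Step 4: Trapping for all later times.}
Let $\mathbb E_j$ denote the average over $j\in\mG$. The law of the labels in $\mG$ is within $C\eps$ of uniform in $W_1$. Put
\[
\bar U=\mathbb E_jU_j,\qquad y_j=U_j-\bar U,\qquad R=\max_{j\in\mG}|y_j|,\qquad S=(\mathbb E_jy_j^2)^{1/2}.
\]
Expand \eqref{eq:circle} using \eqref{eq:labels}. Tokens outside $\mG$ contribute $O(\eps)$ wherever they are. The zeroth-order term is $O(\eps)$ because $G(t)\sin mt$ is odd, and $Z_i=1+O(\eps+R)$. The first-order kernel is
\[
h(t)=G(t)\cos mt-G'(t)\sin mt=2\sum_b\lambda_b\cos((b-m)t),
\]
whose mean is $2\lambda$. So for $i\in\mG$ and $R\le1$,
\begin{equation}\label{eq:linear}
\dot U_i=-2\lambda y_i+\mathbb E_j\,h(s_j-s_i)y_j+O(\eps+R^2).
\end{equation}

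For $p\ne0$, the $p$-th Fourier coefficient of $h$ is $\lambda_{m+p}+\lambda_{m-p}\le2\lambda'$. This implies
\[
\mathbb E_i\mathbb E_j\,h(s_j-s_i)y_iy_j\le(2\lambda'+C\sqrt\eps)S^2.
\]
Indeed, couple a uniform index $j\in\mG$ with a uniform $\tilde s\in\TT$ so that $\mathbb E|s_j-\tilde s|\le C\eps$. Replacing the labels by their coupled copies changes the kernel by $O(\sqrt\eps)$ in Hilbert--Schmidt norm. The new quadratic form is that of convolution with $h$, evaluated at $\mathbb E[y_j\mid\tilde s]$. This function has mean zero and $L^2$ norm at most $S$.

For small $\eps$, \eqref{eq:linear} now gives
\[
\dot S\le-(\lambda-\lambda')S+C(\eps+R^2),\qquad \dot R\le-2\lambda R+CS+C(\eps+R^2).
\]
For a large constant $M$, the quantity $\Phi=R+MS$ thus satisfies $\dot\Phi\le-c\Phi+C(\eps+\Phi^2)$. It is $O(\eps)$ at time $\tau_n+\tau_*$. Hence $R\le C\eps$ and $|\dot{\bar U}|\le C\eps$ at all later times.

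Suppose $m\ge1$. By \eqref{eq:labels}, $\mu_\tau$ stays within $C\eps$ of the uniform law at these times. Moreover, on $\mG$,
\[
(m+1)\theta_j+mj\omega=m\varphi_j+\theta_j=\vartheta+(m+1)\bar U+O(\eps).
\]
Since $\eps$ is arbitrary, these facts and \eqref{eq:early} prove (ii).

\medskip
\textbf{Step 5: Complete collapse when $m=0$.}
Put $\bar\theta=\vartheta+\bar U$. By Step 4, every token, including those outside $\mG$, satisfies
\[
\frac{\dd}{\dd\tau}(\theta_i-\bar\theta)=-A_i(\tau)\sin(\theta_i-\bar\theta)+O(\eps),\qquad c\le A_i\le C.
\]
So after a finite time, each token stays within $C\eps$ of $\bar\theta$ forever, or within $C\eps$ of $\bar\theta+\pi$ forever. Call the two sets of indices $\mathcal C$ and $\mathcal O$. Then $|\mathcal O|\le\eps n$.

Take real lifts near $\bar\theta$. Let $X$ now be the length of the interval spanned by $\{\theta_i:i\in\mathcal C\}$. Let $Y$ be the largest distance from this interval of a point $\theta_i-\pi$ with $i\in\mathcal O$, and let $Y=0$ if $\mathcal O$ is empty. The weights $G(\varphi_j-\varphi_i)/Z_i$ lie between two positive constants. Evaluating \eqref{eq:circle} at the extremal tokens gives
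\[
\dot X\le-cX+C\eps(X+Y),\qquad \dot Y\ge cY-C\eps(X+Y)\quad\text{whenever }Y>0.
\]
If $Y>X$ at some time, this inequality persists and $Y$ grows exponentially, which contradicts $Y\le C\eps$. So $Y\le X$ at all times, and $X$ decays exponentially. All velocities are $O(X)$. The solution therefore converges to an equilibrium with $\mathcal C$ at one point and $\mathcal O$ at its antipode.

Suppose $\mathcal O\ne\emptyset$. The Jacobian at this equilibrium is $\operatorname{diag}(Z_i)^{-1}$ times a symmetric matrix. For $i\in\mathcal O$, the diagonal entry of the latter is
\[
-\frac1n\sum_{j\ne i}G(\varphi_j-\varphi_i)\cos(\theta_j-\theta_i)\ge c-C\eps>0.
\]
So the Jacobian has a positive eigenvalue. Every trajectory that converges to an equilibrium with a positive eigenvalue eventually lies in one of countably many local center-stable manifolds of positive codimension \cite[Theorem~III.7]{Shu87}. The corresponding inputs form a null set, which we excluded in Step 1. Hence $\mathcal O=\emptyset$, and (i) follows. \qed

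\end{document}
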